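# Stealthy Sensor Deception over Authenticated Links: A Dichotomy for Loss-Tolerant Anti-Replay Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stealthy insertion-deletion attacks on supervisory control systems whose sensor messages are authenticated. The attacker cannot forge a reading, but it can withhold any number of readings and release them later, subject to an anti-replay check on their sequence numbers. We consider every clock-free check that rejects duplicates, accepts in-order delivery, and continues to accept a sequence when messages are lost or gaps in the numbering are closed. If the check rejects only duplicates, the existence of a successful stealthy deterministic attack is 2EXPTIME-complete. For every other such check it is undecidable, even with full observation, one link, and one insertion per plant event. For weak interruptible attacks, the problem is EXPSPACE-complete in the first case and has no primitive recursive algorithm in the others, although it is decidable for sliding windows. Finally, under every such check, it is undecidable whether a plant has a safe, nonblocking, finite-state supervisor that admits no successful stealthy attack, as soon as one insertion per plant event is allowed.

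*Key words:* Discrete event systems; Supervisory control; Deception attacks; Message authentication; Decidability.

## 1 Introduction

The supervisor of a cyber-physical system acts on sensor readings that reach it through a network. An attacker who edits these readings may steer the plant into a damaging state while the supervisor observes normal behavior. Meira-Góes, Kang, Kwong and Lafortune [1] modeled this threat with discrete event systems. They synthesized stealthy attacks from a finite game structure, so that engineers could find vulnerabilities and remove them. They distinguished three scenarios, called interruptible, bounded and unbounded, according to how many insertions the attacker can complete before the plant moves again.

The usual remedy for such a vulnerability is to authenticate the sensor messages. This prevents forgery, but a deleted message is still authentic and can be inserted later. Protocols therefore number their messages and apply an *anti-replay check*, such as the sliding window of IPsec [2]. We ask whether the vulnerabilities that remain can still be found, and designed away, by an algorithm.

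Attack synthesis is also studied in [3,4], and supervisor design under attack in [5–7]. Su [6] proved that the existence of a resilient nonblocking supervisor is decidable when all observable events can be altered. In these works an insertion does not consume a previously withheld message. Finite-state transducer attacks are treated in [8], and covert attacks over non-FIFO channels with finite-state models in [9]. Replay attacks on continuous systems are studied in [10,11]. In our setting the attacker's stock of messages is unbounded, so the game is no longer finite.

We answer the question for all checks that use no clock and tolerate message loss, in the sense of Definition 1. The weakest of them is the *duplicate filter*, which accepts each message once, in any order. The results are as follows, where bounded attacks may make at least one insertion per plant event.

| Problem | Duplicate filter | Every other check |
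|---|---|---|
| Existence of a bounded or unbounded deterministic attack | 2EXPTIME-complete | Undecidable |
| Existence of a weak interruptible attack | EXPSPACE-complete | Not primitive recursive; decidable for sliding windows |
| Existence of a resilient finite-state supervisor | Undecidable | Undecidable |

All lower bounds hold for fully observed plants with a single link. If the number of compromised events and the attack bound are also fixed, the first row becomes a dichotomy between polynomial time and undecidability. The number of events needed for undecidability depends only on the check. For sliding windows, the choice among the scenarios of [1] determines whether the problem is decidable at all.

Our upper bounds use known results on energy games [12], vector addition systems [13,14] and lossy channels [15]. The undecidability arguments use Mayr's idea of repeating a computation within a budget that can only shrink [16]. For strictly increasing sequence numbers, our first-row result is close to his results and to those of [17]. The design result adapts the use of one counter to audit a machine with incrementing errors [18,19].

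The main new step is combinatorial. From *any* restriction on reordering, we extract a finite delivery pattern that can be repeated forever and that eventually makes withheld messages unusable. A supervisor can force a stealthy attacker to produce this pattern, which then acts as a counter reset.

Section 2 gives the system model and Section 3 formulates the problems. Section 4 solves the decidable cases. Section 5 introduces the programs used in the lower bounds, and Section 6 establishes the dichotomy. Section 7 treats supervisor design and Section 8 concludes. The proofs are collected in the Appendix.

## 2 Supervisory control system model

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with critical states $X_{crit}\subseteq X$. Its controllable and observable events are $\Sigma_c$ and $\Sigma_o$, and $P_o$ is the projection onto $\Sigma_o$. For $B\subseteq X$, let $NX_e(B)$ be the set of $e$-successors of $B$. Let $UR_\gamma(B)$ be the set of states reachable from $B$ by strings of unobservable events in $\gamma$.

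A supervisor is a finite automaton $R$ with state set $Q$. It changes state only on observable events and never disables uncontrollable events. It is *safe* if the closed loop $R/G$ avoids $X_{crit}$. When $G$ has marked states, $R$ is *nonblocking* if every string of $R/G$ can be extended in $R/G$ to a marked state.

The strings in $P_o(\mathcal L(R/G))$ are called *nominal*. As in [1], an attack is detected when the supervisor receives a string that is not nominal. The observer of $R/G$ generates the nominal strings and has at most $|Q|2^{|X|}$ states. We write $q_0$ for its initial state, $q\cdot e$ for its partial transition function, and $\gamma(q)$ for the control decision of $R$ at observer state $q$.

## 3 The authenticated sensor deception attack problem

### 3.1 Anti-replay checks

The *compromised* events $\Sigma_a\subseteq\Sigma_o$ are partitioned into *links*. The other observable events are *protected* and reach the supervisor at once. Each occurrence of a compromised event creates a *message*, and each link numbers its messages $1,2,3,\dots$. The attacker can change neither the event nor the number of a message.

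We use standard terms from the theory of permutation classes [20]. The *pattern* of a sequence of $n$ distinct numbers is the permutation of $1,\dots,n$ with the same relative order. For instance, $7,2,5$ has pattern $3,1,2$. A sequence *contains* the patterns of its subsequences.

**Definition 1.** A *check* is a set $F$ of finite sequences of distinct positive integers such that:

1. the sequence $1,2,\dots,n$ is in $F$ for every $n$;
2. every subsequence of a member of $F$ is in $F$;
3. the pattern of every member of $F$ is in $F$.

The members of $F$ are the sequences of message numbers that the receiver accepts on a link. Condition 2 says that losing a message does not cause another to be rejected. Condition 3 says that closing the gaps in the numbering does not cause a rejection either.

**Example 1.** The *duplicate filter* $F_\infty$ consists of all sequences of distinct positive integers. The *sliding window* $F_w$, for $w\ge1$, consists of those with $n_i-n_j<w$ whenever $i<j$. Thus $F_1$ requires increasing numbers. Other checks include "the sequence is a merge of two increasing sequences", which models two routes, and "at most ten messages ever arrive after a newer one".

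### 3.2 The controlled behavior under attack

We use the information states of the Insertion-Deletion Attack structure of [1]. A *position* is a pair $(B,q)$, where $B$ is the attacker's estimate of the plant state and $q$ is the observer state reached by the received string. The initial position is $(UR_{\gamma(q_0)}(\{x_0\}),q_0)$. An event $e\in\Sigma_o$ is *feasible* at $(B,q)$ if $e\in\gamma(q)$ and $NX_e(B)\neq\emptyset$. There are three kinds of moves:

- *passing* a feasible event $e$ leads to $(UR_{\gamma(q\cdot e)}(NX_e(B)),\,q\cdot e)$;
- *deleting* a feasible event $e\in\Sigma_a$ leads to $(UR_{\gamma(q)}(NX_e(B)),\,q)$;
- *inserting* an event $e\in\Sigma_a$ leads to $(UR_{\gamma(q\cdot e)}(B),\,q\cdot e)$.

Passing and inserting are available only if $q\cdot e$ is defined. The set $Z$ of positions reachable by moves has size at most $4^{|X|}|Q|$. Under full observation its size is at most $|X|^2|Q|$.

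Passing a compromised event delivers the message just created. An insertion of $e$ names an earlier message with event $e$ and delivers it. A sequence of moves is *legal* if, on each link, the sequence of delivered numbers belongs to $F$.

A *response* to $e$ is a pass or deletion of $e$ followed by finitely many insertions. A *play* is a legal sequence of responses from the initial position. There are no initial insertions, since no message exists yet.

### 3.3 Attacker objectives and attack scenarios

**Definition 2.** A *stealthy attack* assigns a nonempty set of legal responses to each play that it generates and each event feasible at the end of that play. It is *weakly successful* if one of its plays ends at a position $(B,q)$ with $B\cap X_{crit}\ne\emptyset$. It is *strongly successful* if one ends with $B\subseteq X_{crit}$.

We call such end positions *damaging*. The two objectives coincide under full observation. The scenarios of [1] are:

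- *unbounded deterministic*: each assigned set is a singleton;
- *bounded deterministic*: in addition, each response has at most $N_A$ moves;
- *interruptible*: each assigned set is closed under nonempty prefixes.

For $N_A=1$ there are no insertions and the check plays no role. The value $N_A=2$ allows one insertion per plant event.

**Example 2.** Let the plant consist of two paths, $bag$ and $abg$, of which only the second ends in a critical state. The events $a,b$ are uncontrollable and share a link. The event $g$ is controllable and protected, and the supervisor enables it only after $ba$. When the plant produces $ab$, the attacker can delete $a$, pass $b$, and insert the withheld $a$. This delivers the numbers $2,1$. The attack succeeds under $F_\infty$ and under $F_w$ for $w\ge2$. No attack succeeds under $F_1$.

### 3.4 Problem formulation

Fix a check $F$, a scenario and an objective.

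**Problem 1 (Attack synthesis).** Given $G$, a safe supervisor $R$ and the links, decide whether a successful stealthy attack exists.

**Problem 2 (Supervisor design).** Given $G$ with marked states and the links, decide whether some safe, nonblocking, finite-state supervisor admits no successful stealthy attack.

*Remark.* Definition 2 requires stealth after the damage as well as before it. Our lower bounds do not depend on this convention, because their critical states have no outgoing transitions.

## 4 Synthesis of stealthy attacks: decidable cases

### 4.1 Interruptible attacks

An interruptible attacker cannot rely on an insertion to stay hidden. Let $W$ be the largest subset of $Z$ in which, at every position, every feasible event can be passed or deleted without leaving $W$. Iterated pruning computes $W$ in time polynomial in $|Z|$ and $|\Sigma|$.

**Lemma 1.** Let $F=F_w$ with $1\le w\le\infty$. A weakly successful stealthy interruptible attack exists if and only if some legal sequence of moves leads from the initial position to a damaging position and visits only positions in $W$.

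**Theorem 1.** For weak interruptible attacks, Problem 1 is in EXPSPACE under the duplicate filter and is decidable under every sliding window.

### 4.2 Deterministic attacks

Under the duplicate filter, only the number of withheld copies of each event matters. The attacker must keep enough copies to answer every future behavior of the plant.

**Theorem 2.** Let $F=F_\infty$ and $d=\max(2,|\Sigma_a|)$. For bounded or unbounded deterministic attacks, and for either objective, Problem 1 is solvable in time
$$\big(|Z|(|\Sigma|+N_A)\big)^{2^{O(d\log d)}}$$
once $Z$ and its moves are constructed. In the unbounded case, $N_A$ is replaced by $1$. If a successful stealthy attack exists, one can compute such an attack whose moves are chosen by a finite automaton.

The total time is doubly exponential in general. It is polynomial for fully observed plants when $d$ and $N_A$ are fixed.

*Remark.* Every check is contained in $F_\infty$. A negative answer under $F_\infty$ therefore certifies security under all checks.

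## 5 Replay programs

A *replay program* is a finite graph with an initial vertex $p_0$, a goal vertex $\top$ and an alarm vertex $\bot$. It operates on one link with event set $E$. Every vertex other than $\top$ and $\bot$ carries one of three instructions:

- $\mathsf{emit}(e,p')$: create a message with event $e$, withhold it, and go to $p'$;
- $\mathsf{test}(e,p',p'')$: the attacker either delivers a withheld message with event $e$ and goes to $p'$, or delivers nothing and goes to $p''$;
- $\mathsf{fork}(p',p'')$: the plant chooses the next vertex.

Messages are numbered $2,3,\dots$, and the delivered sequence must belong to $F$. A test with $p''=\bot$ is called a *demand*. An attacker strategy is *winning* if none of its executions reaches $\bot$ and at least one reaches $\top$.

**Lemma 2.** For any check $F$, a replay program can be transformed in polynomial time into two fully observed instances of Problem 1, each with one link and $|E|+1$ compromised events, such that:

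(a) the first has a successful stealthy deterministic attack if and only if the program has a winning strategy. This holds in the unbounded scenario and for every $N_A\ge2$;

(b) the second has a successful stealthy interruptible attack if and only if some execution reaches $\top$.

**Theorem 3.** Under the duplicate filter, Problem 1 is 2EXPTIME-complete for unbounded deterministic attacks and for bounded ones with $N_A\ge2$. It is EXPSPACE-complete for weak interruptible attacks. Hardness holds with full observation and one link.

## 6 Checks that restrict reordering

### 6.1 A pattern that invalidates withheld messages

The *direct sum* $\sigma\oplus\tau$ of two permutations is $\sigma$ followed by $\tau$, with the entries of $\tau$ increased by the length of $\sigma$. Let $\pi$ be a permutation with a distinguished entry of value $j$.

- For $r\ge0$, the permutation $\pi[r]$ replaces that entry by the run $j,j+1,\dots,j+r$ and increases the larger entries by $r$.
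- The permutation $\pi^+$ is the pattern of $\pi$ followed by $j+\tfrac12$.

**Lemma 3.** For every check $F\ne F_\infty$ there are a permutation $\pi$ with a distinguished entry and an integer $\kappa\ge1$ such that:

(G1) every direct sum of increasing permutations and permutations $\pi[r]$ belongs to $F$;

(G2) no member of $F$ contains the direct sum of $\kappa$ copies of $\pi^+$.

**Example 3.** For $F_w$, take $\pi=1,\dots,w+1$ with $j=1$ and $\kappa=1$. For merges of two increasing sequences, take $\pi=1,3,2$ with $j=1$ and $\kappa=1$. In the second case a message may arrive arbitrarily late, but not after two newer messages have been swapped.

### 6.2 Counter machines

A *counter machine* has finitely many locations and counters. Each transition is labeled $\mathsf{inc}\,c$, $\mathsf{dec}\,c$, $\mathsf{zero}\,c$ or $\mathsf{skip}$. Without loss of generality, each location has at most two outgoing transitions. We use three semantics.

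- In an *exact* run, $\mathsf{dec}\,c$ requires $c>0$ and $\mathsf{zero}\,c$ requires $c=0$.
- In a *lossy* run, $\mathsf{dec}\,c$ requires $c>0$ and $\mathsf{zero}\,c$ sets $c$ to $0$. Counters may also decrease after any step.
- In a *gainy* run, $\mathsf{zero}\,c$ requires $c=0$, and $\mathsf{dec}\,c$ is allowed at $c=0$, where it has no effect.

Let $M$ be a deterministic two-counter machine started with $c_1=c_2=0$. Whether it halts is undecidable [21]. Following the budget idea of [16], we define a machine $K_M$ with counters $c_1,c_2,b,s$. A *transfer* $c\to c'$ is $\mathsf{dec}\,c$ followed by $\mathsf{inc}\,c'$. To *empty $c$ into $c'$* is to repeat this transfer any number of times and then execute $\mathsf{zero}\,c$.

The initial location $\ell_0$ has a loop $\mathsf{inc}\,b$ and a $\mathsf{skip}$ to a location $\ell_*$. The only transition leaving $\ell_*$ is a $\mathsf{skip}$ that starts the following *round*.

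1. Simulate $M$, with a transfer $b\to s$ before each instruction. An increment of $c_i$ becomes $b\to c_i$. A conditional decrement becomes a choice between $\mathsf{zero}\,c_i$ and $c_i\to b$.
2. When $M$ halts, empty $c_1$, $c_2$ and $b$ into $s$. Then empty $s$ into $b$ and return to $\ell_*$.

A path is a *lasso* if it starts at $\ell_0$, is ultimately periodic, and visits $\ell_*$ infinitely often.

**Lemma 4.** If $M$ halts, some lasso of $K_M$ carries an exact run from zero counters. If $M$ does not halt, then $K_M$ has no infinite lossy run that avoids $\ell_0$, whatever the starting configuration, and no lasso carries a gainy run.

### 6.3 Construction

Fix $F\ne F_\infty$, and take $\pi$, $j$ and $\kappa$ from Lemma 3. Let $k$ be the length of $\pi$. We turn a counter machine $K$ into a replay program $\mathcal P_K$.

Its events come in two colors. Each color has *markers* $m_1,\dots,m_k$ and *tokens*: a choice token, and one token event for each counter. A *block* is a stretch of consecutive messages of one color, of the form
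$$m_1\cdots m_j\ \ (\text{choice token})\ \ (\text{counter tokens, sorted by counter})\ \ m_{j+1}\cdots m_k .$$
The numbers of counter tokens encode the counter values.

The program stores the location of $K$ in its vertices. It first emits block $0$, which has no counter tokens. *Sweep* $t$ then reads block $t$, whose color we call old, and writes block $t+1$ in the other color, called new.

1. Demand the old markers in the order $\pi$, up to and including $m_j$. Emit new markers $m_1,\dots,m_j$ and a new choice token.
2. Test the old choice token, and select a transition of $K$ according to the outcome. If there is no transition, go to $\bot$.
3. Treat each counter $c$ in turn. If the transition is $\mathsf{dec}\,c$, demand one old $c$-token. Unless it is $\mathsf{zero}\,c$, test for old $c$-tokens until a test delivers nothing, emitting a new $c$-token after each delivery. If it is $\mathsf{inc}\,c$, emit one more.
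4. Demand the remaining old markers in the order $\pi$. Emit new markers $m_{j+1},\dots,m_k$.

A token of block $t$ is *late* if it is delivered in a sweep $t'>t$. Its *span* is the interval $[t,t']$.

**Lemma 5.** The program $\mathcal P_K$ has the following properties.

(a) Every path from the initial location that carries a lossy run from zero counters is followed by an execution of $\mathcal P_K$.

(b) Every sweep is finite. A completed sweep that delivers no late token performs a lossy step of $K$.

(c) No execution has $\kappa$ late tokens with pairwise disjoint spans.

### 6.4 The dichotomy

**Theorem 4.** Let $F$ be any check other than the duplicate filter. The following hold even for fully observed plants with one link.

(a) Problem 1 is undecidable for unbounded deterministic attacks and for bounded ones with any $N_A\ge2$. A number of compromised events depending only on $F$ suffices.

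(b) Problem 1 for interruptible attacks has no algorithm with primitive recursive running time.

Together with Theorem 2, this shows that deterministic attack synthesis with insertions is decidable if and only if $F=F_\infty$.

## 7 Supervisor design

The design of supervisors that are safe, live and robust to deception is proposed as future work in [1]. Over authenticated links it is undecidable even for the duplicate filter.

**Theorem 5.** For every check $F$, Problem 2 is undecidable in each of the three scenarios, with any $N_A\ge2$ in the bounded one. This holds for fully observed plants with a single compromised event.

*Remark.* Under the duplicate filter and for fixed $N_A$, Theorem 2 tests any given supervisor for these plants against deterministic attacks in polynomial time. Hence there is no computable bound on the size of the smallest resilient supervisor.

## 8 Conclusion

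We have determined which clock-free, loss-tolerant anti-replay checks admit an algorithm for deterministic stealthy attack synthesis: only the duplicate filter does. Restricting reordering removes attacks, but it also makes the remaining ones impossible to rule out algorithmically in general. Finite-state supervisor design is undecidable under all of these checks.

Checks that use timestamps, or that raise an alarm on a missing number, lie outside Definition 1. We also leave open which checks other than the duplicate filter and sliding windows make the weak interruptible problem decidable. Strong interruptible attacks under partial observation are not covered by our upper bounds.

## Appendix: Proofs

### Proof of Lemma 1

Consider the end positions of all plays of a stealthy interruptible attack. At each of them, every feasible event has a one-move response, which leads to another such position. They therefore lie in $W$. By prefix closure, every position visited by a play is itself the end of a play. A damaging play is thus a sequence of the required kind.

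Conversely, split such a sequence into responses. While the play follows the sequence, the attack offers the next response and its nonempty prefixes. In all other situations it offers one pass or deletion that stays in $W$. These moves are legal, because a deletion delivers nothing and $F_w$ always accepts a newly created message. ∎

### Proof of Theorem 1

We decide the condition in Lemma 1.

*Duplicate filter.* Keep one counter per compromised event. A deletion increments it and an insertion decrements it. The insertions can be assigned messages legally exactly when all counters stay nonnegative. The condition is therefore control-state reachability in a vector addition system with at most $|Z|$ states, $d$ counters and unit updates. A shortest witness has length at most $(2|Z|)^{2^{O(d\log d)}}$, where $d=\max(2,|\Sigma_a|)$ [13,14]. It can be guessed step by step in exponential space, and Savitch's theorem applies.

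*Sliding window $F_w$.* Control-state reachability is decidable for finite automata with lossy FIFO channels [15]. We build such a system that follows moves within $W$, with one channel per link.

When message $n$ is created, the system writes a letter recording $n\bmod w$ and the events of messages $n-w+1,\dots,n$. Nonpositive numbers are given blanks. The finite control holds the information needed to produce these letters.

The control also stores the last letter read and a set $U\subseteq\{0,\dots,w-1\}$. Let $n^*$ be the number of the message whose letter was read last. Initially $n^*=0$, the stored events are blank, and $U=\emptyset$. The operations are as follows.

- At any time, the system may read a letter whose residue is $n^*+1\bmod w$. It then replaces $U$ by $\{u+1:u\in U,\ u+1<w\}$.
- To insert $e$, it picks $u\notin U$ such that the stored letter shows $e$ for message $n^*-u$. It adds $u$ to $U$. This represents the delivery of message $n^*-u$.
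- To pass a compromised event, it writes the new letter with a flag and reads until it meets the flag. It then adds $0$ to $U$.

We claim that no delivered number exceeds $n^*$, and that message $n^*-u$ is undelivered whenever $u\notin U$. A read advances $n^*$ by $1$ or, after losses, by at least $w+1$. In the first case, shifting $U$ preserves the claim. In the second case, the whole new window is undelivered. Deliveries also preserve the claim. Hence every represented delivery is accepted by $F_w$.

Conversely, a legal sequence is reproduced without losses by reading exactly up to the largest number delivered. ∎

### Proof of Theorem 2

We use the following result of [12]. Consider a finite two-player game with $V$ vertices, edge weights in $\{-1,0,1\}^d$ and a Büchi condition. In time $V^{2^{O(d\log d)}}$ one can decide whether the first player can meet the Büchi condition while keeping all $d$ running sums nonnegative from zero credit.

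Use the counters from the proof of Theorem 1. The game has two modes, *seek* and *hide*, and starts in seek mode. A turn at position $z$ proceeds as follows.

1. If $z$ is damaging, the mode becomes hide.
2. In seek mode, the attacker announces a feasible event. It loses if there is none.
3. The plant chooses a feasible event. If this differs from the announced event, the mode becomes hide. If no event is feasible in hide mode, the game loops there forever.
4. The attacker passes or deletes the event, and loses if neither move exists. It then makes insertions one at a time, at most $N_A-1$ in the bounded case.

Losing means entering a rejecting sink. The Büchi vertices are those in hide mode. The game has $O(|Z|(|\Sigma|+N_A))$ vertices. An endless sequence of insertions makes a counter negative, so all responses of a winning strategy are finite.

A successful stealthy attack wins by announcing the events of a damaging play. Conversely, a winning strategy answers every feasible event legally, so it defines a stealthy attack. If the plant always obeys the announcements, the mode must still become hide, which requires a damaging position. The attack is therefore successful.

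For the last assertion, unfold a successful stealthy attack into its finitely branching tree of plays. Label each node by its position and counters, and fix a damaging node at depth $n$. Cut each branch at the first node of depth greater than $n$ that has a proper ancestor with the same position and componentwise no larger counters. Redirect that node to the ancestor.

The resulting graph is finite by Dickson's lemma and König's lemma. When it is used as an attack, the true counters always dominate the labels, so every insertion is possible. The damaging node is retained. Such graphs can be enumerated and checked, so one can be computed. ∎

### Proof of Lemma 2

The link carries $E$ and a new event $a$. The protected events are $h$ and an event $\langle p\rangle$ for each vertex $p$. All events are observable, and only $h$ is uncontrollable.

The plant has states $x_0,x_1,x_2$ and a state $\hat p$ for each vertex. Its transitions are:

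- $x_0\xrightarrow{\langle p_0\rangle}x_1$ and $x_0\xrightarrow{a}x_2$;
- self-loops at $x_1$ for all events in $E$ and all $\langle p\rangle$;
- $x\xrightarrow{\langle p'\rangle}\hat p'$ for every $p'$, when $x=x_2$ or $x=\hat p$ for a test or fork $p$;
- $\hat p\xrightarrow{e}x_2$ and $\hat p\xrightarrow{\langle\bot\rangle}\hat\bot$, when $p$ emits $e$;
- a self-loop $h$ at $\hat\bot$.

The only critical state is $\hat\top$.

The supervisor always enables $h$. Initially it also enables $a$ and $\langle p_0\rangle$. On $a$ it disables all controllable events forever, and on $\langle p_0\rangle$ it enters state $p_0$. From then on it enables exactly the controllable events in this list:

- for $p=\mathsf{emit}(e,p')$: $\ p\xrightarrow{\langle p'\rangle}p'$ and $p\xrightarrow{e}\bot$;
- for $p=\mathsf{test}(e,p',p'')$: $\ p\xrightarrow{e}\tilde p\xrightarrow{\langle p'\rangle}p'$, with $\tilde p$ a new state, and $p\xrightarrow{\langle p''\rangle}p''$;
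- for $p=\mathsf{fork}(p',p'')$: $\ p\xrightarrow{\langle p'\rangle}p'$ and $p\xrightarrow{\langle p''\rangle}p''$;
- $\bot\xrightarrow{\langle\bot\rangle}\bot$.

Without an attack, the plant stays in $\{x_0,x_1,x_2\}$, so the supervisor is safe. The nominal strings are exactly the strings of controllable events that the supervisor permits. In particular, $h$ reveals an attack.

(a) If the plant starts with $\langle p_0\rangle$, damage is impossible and passing everything is stealthy. If it starts with $a$, a successful attack must withhold this message, which has number $1$. The event $\langle p_0\rangle$ follows, and $a$ is never enabled again.

Suppose that $\langle p\rangle$ has just brought the plant to $\hat p$ and the supervisor to $p$.

- Let $p$ emit $e$. Delivering $e$ while the supervisor is at $p$ sends it to $\bot$. The plant, at $\hat p$ or $x_2$, can then execute $\langle\bot\rangle h$. A stealthy attack must therefore insert nothing and delete $e$, after which $\langle p'\rangle$ occurs.
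- Let $p$ test $e$. The only possible insertion is a single $e$. The plant executes $\langle p'\rangle$ if the insertion is made, and $\langle p''\rangle$ otherwise.
- At a fork no insertion is possible, and both successor events are feasible.
- At $\bot$ the event $h$ is feasible, and at $\top$ the damage is done.

Successful stealthy deterministic attacks thus correspond to winning strategies. The responses used have at most two moves.

(b) Remove the loop $h$ from the plant. A damaging play never sends the supervisor to $\bot$, so it describes an execution that reaches $\top$. Conversely, given such an execution, the attack offers the corresponding responses and their nonempty prefixes. After any departure from it, the attack deletes all compromised events and inserts nothing. Every protected event that can occur is nominal, so the attack is stealthy. ∎

### Proof of Theorem 3

Theorems 1 and 2 give the upper bounds.

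Deciding the winner of a multidimensional energy game with given initial credit is 2EXPTIME-hard [22]. We may assume unit weights and zero credit. To see this, represent each counter by coins of values $1,2,4,\dots$, with one counter per value, and supply the credit at the start. Before each payment, let the first player split coins and then merge coins. Each of these loops terminates, and together they produce exact change whenever the total suffices.

Give each counter its own event. Translate increments into emissions, decrements into demands, and choices of the second player into forks. For a binary choice of the first player, emit an auxiliary event and then test it. Start the program with a fork between $\top$ and the game. Under $F_\infty$, the program has a winning strategy exactly when the first player wins. Apply Lemma 2(a).

The same translation without forks turns control-state reachability in vector addition systems, which is EXPSPACE-hard [23], into reachability of $\top$. Apply Lemma 2(b). ∎

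### Proof of Lemma 3

Let $C$ be the set of permutations in $F$. By Definition 1, every permutation contained in a member of $F$ lies in $C$. Some permutation is missing from $C$, because every sequence of distinct positive integers is a subsequence of a permutation and $F\ne F_\infty$.

Consider the subsets of $C$ that include all increasing permutations and are closed under direct sums and under taking contained permutations. The increasing permutations form one such set, and the union of a chain of such sets is another. By Zorn's lemma there is a maximal one, $D$.

*Claim.* There is a permutation $\sigma$ with a distinguished entry such that $\sigma[r]\in D$ for all $r\ge0$, but $\sigma^+\notin D$.

Suppose not, and let $\rho=\rho_1,\dots,\rho_n$ be any permutation. For $0\le i\le n$, let $\sigma_i$ be the pattern of
$$1,\,2,\,\dots,\,n,\ \rho_1+\tfrac12,\,\dots,\,\rho_i+\tfrac12 .$$
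An *inflation* of $\sigma_i$ replaces each of its first $n$ entries by a nonempty increasing run of consecutive values, preserving the relative order. We show by induction on $i$ that all inflations of $\sigma_i$ belong to $D$.

For $i=0$ they are increasing. Now let $\tau$ be an inflation of $\sigma_i$ with $i<n$, and distinguish the last entry of run number $\rho_{i+1}$. Every $\tau[r]$ is again an inflation of $\sigma_i$, so it lies in $D$. By our supposition, $\tau^+\in D$. But $\tau^+$ is the inflation of $\sigma_{i+1}$ with the same run lengths as $\tau$. This completes the induction.

Since $\sigma_n$ contains $\rho$, we get $\rho\in D$. Thus $C$ includes every permutation, a contradiction. The claim follows.

The permutations contained in direct sums of members of $D\cup\{\sigma^+\}$ form a set with both closure properties, and this set is strictly larger than $D$. By maximality it is not a subset of $C$. Hence some sum $\beta=\beta_1\oplus\dots\oplus\beta_\kappa$, with all $\beta_i\in D\cup\{\sigma^+\}$, is outside $C$.

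Let $\alpha$ be the direct sum, possibly empty, of the $\beta_i$ that belong to $D$. Put $\pi=\alpha\oplus\sigma$, with the distinguished entry inherited from $\sigma$. Then $\pi[r]=\alpha\oplus\sigma[r]\in D$, which gives (G1). Moreover, $\pi^+=\alpha\oplus\sigma^+$ contains each $\beta_i$. The direct sum of $\kappa$ copies of $\pi^+$ therefore contains $\beta$, which gives (G2). ∎

### Proof of Lemma 4

If $M$ halts after $n$ instructions, raise $b$ to $2n+2$ and repeat the exact round forever. This gives the required lasso.

For the other statements, call $c_1+c_2+b+s$, measured outside transfers, the *total*. Consider an infinite exact run that avoids $\ell_0$. Its total is constant. It cannot stay in the simulation, where $s$ grows, or in an emptying loop, where a counter falls. It therefore eventually completes all of part 2 of a round and reaches $\ell_*$ with $c_1=c_2=0$. It then completes a faithful simulation, so $M$ halts. It remains to show that the runs in the statement are eventually exact.

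In a lossy run avoiding $\ell_0$, the total never increases, and each inexact step lowers it. Such steps are finite in number.

The period of a lasso avoids $\ell_0$ and tests all four counters for zero. The counters of a gainy run along it are therefore bounded. The total never decreases, and each inexact decrement raises it. Again the inexact steps are finite in number. ∎

### Proof of Lemma 5

(a) In each sweep, select the required transition. Deliver the counter tokens of the current block in order of creation, omitting only those of a counter being set to zero. The encoded values dominate those of the lossy run, so every demand can be met. At any time the delivered numbers form a subsequence of
$$1\oplus\pi[r_0]\oplus\dots\oplus\pi[r_t],$$
where $r_i$ is the number of tokens in block $i$. They belong to $F$ by (G1) and Definition 1.

(b) A sweep creates no message of the old color, so its loops terminate. If it delivers no late token, all the tokens it delivers come from the current block. Part 3 of the sweep then describes a lossy step.

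(c) A completed sweep delivers each old marker event once. By induction, and since duplicates are rejected, the markers delivered in sweep $t$ are exactly those of block $t$. Their numbers have pattern $\pi$.

A late token of block $t$ is delivered after all these markers. Its number lies above that of $m_j$ and below that of every later marker. The markers and the token therefore have pattern $\pi^+$.

Now take late tokens with disjoint spans, listed in increasing order. Each resulting copy of $\pi^+$ is delivered before the next begins, and it uses smaller numbers because it lies in an earlier block. The copies form a direct sum, so (G2) allows fewer than $\kappa$ of them. ∎

### Proof of Theorem 4

(a) Given $M$, take $\mathcal P_{K_M}$. After the sweep for the transition from $\ell_0$ to $\ell_*$, insert a fork between $\top$ and the rest of the program.

If $M$ halts, Lemmas 4 and 5(a) give a strategy that reaches the fork and then runs forever without reaching $\bot$. It is winning.

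Conversely, a winning strategy must reach the fork. Its execution along the second branch is infinite and never returns to $\ell_0$. By Lemma 5(b), it has infinitely many sweeps.

Suppose it delivers infinitely many late tokens. Each block is finite, so these come from infinitely many blocks. Each span is finite, so we can select $\kappa$ of them, each from a block that comes after the span of the previous one. This contradicts Lemma 5(c).

From some sweep on, there are therefore no late tokens. By Lemma 5(b), the remaining sweeps form an infinite lossy run avoiding $\ell_0$. By Lemma 4, $M$ halts.

Lemma 2(a) completes the reduction. The constants $\pi$ and $j$ depend only on $F$, so the reduction is computable for each fixed $F$. It uses $2(k+5)+1$ compromised events.

(b) Whether a counter machine can reach a given location by a lossy run from zero counters cannot be decided in primitive recursive time [24]. Given such a machine $K$, chain $\kappa$ copies of $\mathcal P_K$ on one link, with disjoint event sets. Each copy starts when the previous one reaches the target location, and the last copy leads to $\top$. The proof of Lemma 5 applies to the chain, whose blocks are still consecutive intervals of message numbers.

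If the target is reachable, Lemma 5(a) gives an execution reaching $\top$. Conversely, consider an execution reaching $\top$. Late tokens in different copies have disjoint spans. By Lemma 5(c), some copy has no late token, and by Lemma 5(b) it yields a lossy run to the target. Apply Lemma 2(b). ∎

### Proof of Theorem 5

*The plant.* Given $M$, we build a fully observed plant from $K_M$. Its only compromised event is $e$. Its protected events are $g$ and the transitions $t$ of $K_M$. All events are controllable except the unique transition leaving $\ell_*$.

In the *main part*, each transition $t$ from $\ell$ to $\ell'$ gives a path
$$\ell\xrightarrow{t}(t,0)\xrightarrow{e}(t,1)\xrightarrow{g}\ell'$$
and an edge $g$ from $(t,0)$ to the critical state. The critical state has no outgoing edges. The initial state is $\ell_0$, and the only marked state is $\ell_*$ in the main part.

For each counter $c$ there is also a *$c$-part*, with its own copy of the locations. In it, the path for $t$ is labeled

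- $teeg$, if $t$ is $\mathsf{inc}\,c$;
- $tg$, if $t$ is $\mathsf{dec}\,c$;
- $tg$, ending in the critical state, if $t$ is $\mathsf{zero}\,c$;
- $teg$ otherwise.

Finally, if $t$ is $\mathsf{inc}\,c$, an edge $e$ leads from $(t,1)$ to the state of the $c$-part that follows $tee$.

*Suppose that $M$ halts.* Let $t_1t_2\cdots$ be a lasso with an exact run. Among the controllable events, let the supervisor enable only the next letter of $t_1eg\,t_2eg\cdots$. This supervisor is finite-state, safe and nonblocking.

Suppose a stealthy attack causes damage. The received string is a prefix of this word, and protected events are not edited. The plant string is therefore $t_1e^{k_1}g\cdots t_ne^{k_n}g$, with $k_n=0$. The supervisor has received $n$ distinct messages, so $k_1+\dots+k_n\ge n$.

If the plant had stayed in the main part, this sum would be $n-1$. So it entered some $c$-part at a step $i<n$, and $t_n$ is $\mathsf{zero}\,c$. We have $k_l=1$ for $l<i$. For $i\le l<n$, the number $k_l-1$ is the effect of $t_l$ on $c$. The inequality thus says that $t_i,\dots,t_{n-1}$ raise $c$ by at least one. This contradicts the exactness of the zero test $t_n$.

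*Suppose that $M$ does not halt.* Let $R$ be any safe, nonblocking, finite-state supervisor. Its closed loop stays in the main part, since no other part can reach the marked state. It can always reach $\ell_*$, and it can always leave $\ell_*$ by the uncontrollable transition. Being finite, it contains a path $t_1eg\,t_2eg\cdots$ for some lasso $t_1t_2\cdots$.

Evaluate the counters along this lasso from zero, with gainy decrements. By Lemma 4, some zero test fails. Let $t_n=\mathsf{zero}\,c$ be the first that fails, and let $t_i$ be the last earlier step that raises $c$ from $0$. Then $c$ is positive after each of $t_i,\dots,t_{n-1}$, and none of these steps is $\mathsf{zero}\,c$.

Along the lasso, the attack passes everything up to and including $t_i$. From then on it deletes every $e$. The supervisor keeps $e$ enabled until it receives one, so the plant can execute $e$ twice in step $i$ and enter the $c$-part. In each step $l$ with $i\le l\le n$, the attack inserts the oldest withheld message once the plant has produced all the events $e$ on its path for $t_l$. If that path has no $e$, the insertion follows $t_l$ immediately.

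After each step $l<n$, the number of withheld messages equals the value of $c$. All these insertions are therefore possible, including the one in step $n$. The supervisor then enables $g$, and the plant enters the critical state. The delivered numbers increase, so every check accepts them. Each response has at most two moves.

In the interruptible scenario, add the nonempty prefixes of these responses. If the plant departs from the intended string or a response is interrupted, the attack deletes every later $e$ and inserts nothing.

It remains to check stealth. Until damage occurs, the plant and the nominal state determined by the received string are at the same location of $K_M$, or inside paths for the same transition. Hence every event $t$ that occurs is nominal. The event $e$ is delivered only where it continues the nominal path of the lasso. Since $R$ is safe, it disables $g$ whenever the nominal state is $(t,0)$. Thus $g$ occurs only at nominal states $(t,1)$, where it is nominal too.

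So $R$ admits a successful stealthy attack. A supervisor solving Problem 2 therefore exists if and only if $M$ halts. ∎
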